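\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mm}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rec}{Rec}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Doubly Uniform Online Linear Regression:\\ Reversibility to Replace Norm Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic online linear regression with no bound on the features or on the parameter. Such \emph{doubly uniform} guarantees are known to be impossible for arbitrary features in dimension $d\ge2$. We determine which random features allow them. Sublinear regret is possible exactly when scalar sliding-window statistics set few records, and the unregularized forward algorithm then achieves it in every dimension. Our main result concerns features driven by a stationary reversible Markov chain, with no assumption on mixing, moments or densities. For every fixed $d\ge2$ the minimax regret is of order $\sqrt T(\log T)^{d-2}$, and the forward algorithm is within one logarithm of it without any tuning. Without reversibility the minimax regret is linear. As an application, linear bandits with reversible contexts and no norm bounds have minimax regret $\sqrt T(\log T)^{d+O(1)}$.
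\end{abstract}

\section{Introduction and preliminaries}

Ouhamma, Maillard and Perchet \cite{omp} compared ridge regression with the \emph{forward} algorithm \cite{vovk,aw} under sub-Gaussian noise. They recommended the latter because it is much less sensitive to its regularization. The strongest form of this recommendation would drop the regularization altogether, with a regret bound that involves neither the size of the features nor the size of the parameter. Such a bound is called \emph{doubly uniform} \cite{gghs}. The analysis of the unregularized algorithm in \cite{omp} leaves a term that depends on the conditioning of the design, and double uniformity is mentioned there as open. It has since been shown to be unattainable against arbitrary features when $d\ge2$ \cite{cqrz}.

This leaves the stochastic question: which random features make double uniformity attainable, and at what rate? We give a necessary and sufficient condition, and we find the rate for reversible Markov chains. This class contains random walks on undirected graphs, Metropolis--Hastings chains and sampled Langevin diffusions. Our bounds hold even if the chain never mixes.

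\medskip
\noindent{\bf Setup:}
At round $t$ the learner sees $x_t\in\R^d$, predicts $\hat y_t$, and observes
\[
y_t=x_t^\top\theta_*+\epsilon_t,\qquad |x_t^\top\theta_*|\le B .
\]
Given the past and $x_t$, the noise $\epsilon_t$ is centered and $\sigma$-sub-Gaussian, so the observations are unbounded. Some bound $B$ on the mean response is needed, since the first round alone can cost $B^2$. Nothing is assumed about $\|x_t\|$ or $\|\theta_*\|$. With $L_T(\theta)=\sum_{t\le T}(x_t^\top\theta-y_t)^2$, the two regrets of \cite{omp} are
\[
\bar R_T=\sum_{t\le T}(\hat y_t-y_t)^2-L_T(\theta_*),\qquad
R_T=\sum_{t\le T}(\hat y_t-y_t)^2-\min_\theta L_T(\theta).
\]
The design matrix, the \emph{leverage} and the \emph{potential} are
\[
G_t=\sum_{s\le t}x_sx_s^\top,\qquad h_t=x_t^\top G_t^\dagger x_t\in[0,1],\qquad H_T=\sum_{t\le T}h_t .
\]
We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and set $0/0=0$. Constants such as $C_d$ depend only on their subscripts.

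\paragraph{Random features:}
Let $\mathcal S$ be a nonempty family of processes $(Z_t)_{t\ge1}$ on standard Borel spaces. Let $(U_t)$ be i.i.d.\ uniform variables, independent of $Z$. \emph{Features with memory $k$} have the form
\[
x_t=\phi(Z_t,U_t,\dots,Z_{t+k},U_{t+k}),\qquad Z\in\mathcal S,
\]
for an arbitrary measurable $\phi$. The learner knows neither $\phi$ nor the law of $Z$, and does not see $Z$. We use three worst-case quantities over such features.
\begin{itemize}
\item $\Mm_d^k(T)=\inf\sup\E\bar R_T$ is the minimax regret in dimension $d$. The infimum is over algorithms. The supremum is over features, over $\theta_*$ with $|x_t^\top\theta_*|\le B$ almost surely, and over i.i.d.\ $\sigma$-sub-Gaussian noise independent of the features.
\item $\Lambda_d^k(T)=\sup\E H_T$ is the largest expected potential in dimension $d$.
\item $\Rec^k(T)$ is the supremum, over scalar features, of the expected number of \emph{records}. A record is a time $t\le T$ with $x_t>x_s$ for all $s<t$.
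\end{itemize}

\paragraph{The unregularized forward algorithm [Algorithm~\ref{alg:f}]:}
This algorithm has no parameter. Its predictions do not change under an invertible linear transformation of the features.

\begin{algorithm}[H]
\For{$t=1,2,\dots$}{
observe $x_t$, predict $\hat y_t=x_t^\top G_t^\dagger\sum_{s<t}y_sx_s$, observe $y_t$}
\caption{The unregularized forward algorithm}\label{alg:f}
\end{algorithm}

\paragraph{The switching forward algorithm [Algorithm~\ref{alg:s}]:}
To reach the minimax rate, we let the learner ignore the last coordinate until it becomes useful. The switching time is learned by exponential weights.

\begin{algorithm}[H]
Given $B,\sigma,T$, set $\eta=1/(36(B^2+\sigma^2))$\\
Run Algorithm~\ref{alg:f} twice: on the first $d-1$ coordinates, and on all $d$ coordinates\\
\For{$t=1,\dots,T$}{
for $\tau=0,\dots,T$, let $m_{t,\tau}$ be the prediction of the first copy if $t\le\tau$ and of the second copy otherwise, clipped to $[-B,B]$\\
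predict the average of the $m_{t,\tau}$ with weights $p_{t,\tau}\propto\exp(-\eta\sum_{s<t}(m_{s,\tau}-y_s)^2)$}
\caption{The switching forward algorithm}\label{alg:s}
\end{algorithm}

\paragraph{Related work}
When $\|x_t\|\le X$ and $\|\theta_*\|\le S$, Zhao et al.\ \cite{zzhg} sharpened the bounds of \cite{omp} to $O(\sigma^2d\log T+X^2S^2)$. Doubly uniform bounds are known when the features are given in advance \cite{bkmtw,gghs,qrz} or are i.i.d.\ \cite{fw}. The closest work is that of Chen, Qian, Rakhlin and Zhivotovskiy \cite{cqrz}. Besides settling the adversarial case, they obtain sublinear regret for \emph{smooth} features, whose conditional laws have bounded density with respect to one fixed measure; see also \cite{cy}. A random walk on a large sparse graph is not smooth with any useful constant. Regression without mixing has also been studied under small-ball conditions together with upper bounds on the design \cite{smtjr}.

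The model of learning from a random walk goes back to Aldous and Vazirani \cite{av}. The principle that stationary reversible chains move diffusively underlies the theory of Markov type \cite{ball,npss}. Those inequalities compare distances with step sizes, whereas we need bounds that involve no scale. Our record lemma cuts a path at its maximum, a device from the fluctuation theory of random walks \cite[Ch.~XII]{feller}.

\paragraph{Paper outline and contributions:}
Section~\ref{sec:old} recalls the existing bounds and their limits. In Section~\ref{sec:new} we show that the minimax regret in dimension $d$ is governed by the potential in dimension $d-1$ (Theorem~\ref{thm:minimax}), and that records are the only obstruction to double uniformity (Theorem~\ref{thm:char}). We then prove our main result, a scale-free elliptical potential lemma for reversible chains, with a matching lower bound (Theorems~\ref{thm:up} and~\ref{thm:low}). Section~\ref{sec:bandit} treats linear bandits. Full proofs are in the appendices.

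\section{Existing uniform bounds and limitations}\label{sec:old}

\subsection{Adversarial bounds (existing results)}

\begin{theorem}[\cite{gghs}, Theorem 11]\label{thm:gghs}
If $|y_t|\le Y$ for all $t$, then Algorithm~\ref{alg:f} satisfies $R_T\le Y^2H_T$.
\end{theorem}

\begin{theorem}[\cite{cqrz}]
For arbitrary features and labels in $[-1,1]$, the minimax value of $R_T$ is of order $\log T$ when $d=1$. It is not $o(T)$ when $d\ge2$.
\end{theorem}

\subsection{Limitations in the stochastic setting}\label{sec:lim}

\paragraph{Ridge regression is not uniform.}
Take $d=1$, $\theta_*=0$, Gaussian noise, and i.i.d.\ features uniform on $\{M,M^2\}$. Fix any regularization $\lambda\ge0$. With probability $1/4$, the second prediction of ridge is $M^3\epsilon_1/(M^2+\lambda)$. Its expected regret is therefore unbounded in $M$, already at $T=2$.

\paragraph{Stationarity is not enough.}
Let $Z_1$ be uniform on $\{0,\dots,D-1\}$, let $Z_{t+1}=Z_t+1 \bmod D$, and let $x_t=M^{Z_t}$ with $M>1$. This is a stationary Markov chain. With probability at least $1-T/D$, all $t\le T$ have $h_t\ge1-M^{-2}$.

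\paragraph{The usual tools do not apply.}
The elliptical potential lemma bounds $H_T$ by the growth of $\log\det G_t$, which can be arbitrarily large here. For exchangeable features, symmetry gives $\E h_t\le d/t$. Neither argument gives a uniform bound for a slowly mixing chain.

\section{Doubly uniform bounds}\label{sec:new}

\subsection{The forward algorithm}

We begin with the analogue of Theorem~\ref{thm:gghs} for unbounded observations. Its proof (Appendix~\ref{ap:forward}) is a standard supermartingale argument; see \cite{cqrz} for the link between leverages and self-normalized bounds.

\begin{proposition}\label{prop:forward}
With probability at least $1-\delta$, Algorithm~\ref{alg:f} satisfies, for all $T$,
\[
\bar R_T\le R_T\le(10\sigma^2+4B^2)H_T+58\sigma^2\log(2/\delta).
\]
\end{proposition}

The potential also governs every other algorithm, up to a shift of one dimension.

\begin{theorem}[Minimax regret]\label{thm:minimax}
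For every family $\mathcal S$ and all $k\ge0$, $d\ge2$ and $T\ge1$,
\[
\frac{\Lambda_{d-1}^k(T)}{\pi^2/B^2+1/\sigma^2}\le\Mm_d^k(T)\le42(B^2+\sigma^2)\,\Lambda_{d-1}^k(T).
\]
Algorithm~\ref{alg:s} achieves the upper bound.
\end{theorem}

The proof is in Appendix~\ref{ap:minimax}. One coordinate is thus always free, which extends to the stochastic setting and to all dimensions the phenomenon found for $d=1$ in \cite{cqrz}. By the cyclic example above, the minimax regret over stationary Markov chains is linear in $T$.

\subsection{Which features allow double uniformity}

Say that $\mathcal S$ is \emph{shift-closed} if it contains $(Z_{t+1})_{t\ge1}$ whenever it contains $(Z_t)_{t\ge1}$. Processes are identified with their laws, so every family of stationary processes is shift-closed.

\begin{theorem}[Records are the only obstruction]\label{thm:char}
For a shift-closed family and fixed $B,\sigma>0$, the following are equivalent.
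\begin{enumerate}
\item[(a)] $\Rec^k(T)=o(T)$ for every $k$.
\item[(b)] $\Lambda_d^k(T)=o(T)$ for every $k$ and every $d$.
\item[(c)] $\Mm_2^k(T)=o(T)$ for every $k$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{ap:char}. So if sublinear regret is possible in dimension two for every memory, then Algorithm~\ref{alg:f} achieves it in every dimension.

\subsection{Reversible features}

A stationary Markov chain is \emph{reversible} if $(Z_1,Z_2)$ and $(Z_2,Z_1)$ have the same law. We call features \emph{reversible} if $x_t=\phi(Z_t)$ for such a chain. The pair $(Z_t,U_t)$ is again such a chain, so this covers all features with memory $0$.

\begin{theorem}[Scale-free elliptical potential lemma]\label{thm:up}
Reversible features in $\R^d$ satisfy the following bounds.
\begin{enumerate}
\item[(i)] $\|H_T\|_p\le C_{d,p}\sqrt T\,\log^{d-1}(eT)$ for all $p\ge1$ and $T\ge1$.
\item[(ii)] With probability at least $1-\delta$, $H_T\le C_d\sqrt T\,\log^{2d-1}(eT/\delta)$ for all $T\ge1$.
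\item[(iii)] $\E H_T\le Cd^3\,T^{1-1/(2d)}$, where $C$ is a universal constant.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof (sketch)]
The full proof occupies Appendices~\ref{ap:lev}--\ref{ap:up}. Regress the last coordinate on the others, within each dyadic block of time. Suppose the leverage of $x_t$ is large because of its last coordinate. Then at some block length $n$ two things happen. The first $d-1$ coordinates of $x_t$ have large leverage within their half of the block. Also, the block's residual sum of squares is among the largest seen so far. An operator inequality shows that a reversible chain produces only about $\sqrt{T/n}$ such blocks. By induction each contributes about $\sqrt n\log^{d-2}n$. Summing over the $\log T$ block lengths gives (i).
\end{proof}

\begin{remark}[Consequences]
By (ii) and Proposition~\ref{prop:forward}, Algorithm~\ref{alg:f} has regret $\tilde O_d((B^2+\sigma^2)\sqrt T)$ with high probability, for all $T$ at once. The noise may influence later features, as it does when $y_t$ is a function of $Z_{t+1}$. By (i) and Theorem~\ref{thm:gghs}, $\E R_T\le C_dY^2\sqrt T\log^{d-1}(eT)$ for adversarial labels. If $Z_1$ only has density at most $\kappa$ with respect to the stationary law, then (ii) holds with $\delta/\kappa$ inside the logarithm.
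\end{remark}

\subsection{Tightness of the bounds}

Every logarithm in (i) is necessary, as Appendix~\ref{ap:low} shows.

\begin{theorem}\label{thm:low}
For the family of stationary reversible chains, $\Lambda_d^0(T)\ge c_d\sqrt T\log^{d-1}(eT)$ for all $T$, with $c_d>0$. Moreover $\Lambda_d^0(T)\ge T/2$ for $T\le2^d$.
\end{theorem}

Together with Theorems~\ref{thm:minimax} and~\ref{thm:up}, this gives the minimax rate.

\begin{corollary}
For reversible features and $d\ge2$,
\[
c_d\min(B^2,\sigma^2)\sqrt T\log^{d-2}(eT)\le\Mm_d^0(T)\le C_d(B^2+\sigma^2)\sqrt T\log^{d-2}(eT).
\]
\end{corollary}

The dimension has a real cost. When $B=\sigma$, every algorithm has linear worst-case regret up to $T=2^{d-1}$. By (iii), $\exp(O(d\log d))$ rounds suffice to bring the average regret below any fixed fraction of $B^2$. For i.i.d.\ features, $O(d)$ rounds suffice.

\section{Application: linear bandits}\label{sec:bandit}

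At round $t$ the learner sees a finite action set $\mathcal X_t=\mathcal X(Z_t)\subset\R^d$, plays $x_t\in\mathcal X_t$, and receives $y_t=x_t^\top\theta_*+\epsilon_t$. The pseudo-regret is $R_T^{\rm b}=\sum_{t\le T}\max_{x\in\mathcal X_t}(x-x_t)^\top\theta_*$. We assume only that $|x^\top\theta_*|\le B$ for all offered actions. This is weaker than the norm bounds of \cite{aps,omp}, which imply it with $B=XS$.

\paragraph{Restarted variant [Algorithm~\ref{alg:b}]:}
We run the optimistic algorithm OFUL \cite{aps}, regularize it with the action sets seen so far, and restart it when they outgrow the regularizer. By the Kiefer--Wolfowitz theorem \cite{kw}, some distribution on $\mathcal X_t$ has a second moment matrix $D_t$ with $xx^\top\preceq dD_t$ for all $x\in\mathcal X_t$. We fix $D_t$ as a measurable function of $\mathcal X_t$.

\begin{algorithm}[H]
Given $B,\sigma,T$, set $\ell=\log(1+2dT^2)$ and $\beta=B+\sigma\sqrt{(d+2)\ell}$\\
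\For{$t=1,\dots,T$}{
observe $\mathcal X_t$ and set $\Gamma_t=D_1+\dots+D_t$\\
if $t=1$ or $\Gamma_t\not\preceq2\Gamma_s$, start a new epoch: $s\leftarrow t$, $V\leftarrow\Gamma_t/T$, $b\leftarrow0$\\
play $x_t\in\argmax_{x\in\mathcal X_t}\ x^\top V^\dagger b+\beta\sqrt{x^\top V^\dagger x}$ and observe $y_t$\\
update $V\leftarrow V+x_tx_t^\top$ and $b\leftarrow b+y_tx_t$}
\caption{Restarted OFUL}\label{alg:b}
\end{algorithm}

\begin{theorem}[Bandits without norm bounds]\label{thm:bandit}
If $Z$ is a stationary reversible chain, then Algorithm~\ref{alg:b} satisfies
\[
\E R_T^{\rm b}\le C_d(B+\sigma)\sqrt T\log^{d+1}(eT).
\]
For $d\ge2$ and $\sigma>0$, every algorithm has worst-case expected regret at least $c_dB\sqrt T\log^{d-2}(eT)$ over such chains, and at least $BT/128$ over all stationary Markov chains. Both lower bounds use two actions per round.
\end{theorem}

The proof is in Appendix~\ref{ap:bandit}. There may be $\sqrt T$ restarts, which would cost $T^{3/4}$ if they were evenly spaced. Reversibility forces them to cluster: only about $\sqrt{T/n}$ epochs last $n$ rounds or more.

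\section{Conclusion}

We characterized the feature processes that allow doubly uniform regret, and found the minimax rate for reversible chains in each fixed dimension. The hard instances have a very large dynamic range. When the features and the parameter have moderate known bounds, the classical logarithmic regret bounds remain preferable. We did not optimize the constants $C_d$ or the dependence on $B/\sigma$. For bandits, the exponent of the logarithm lies between $d-2$ and $d+1$, and its exact value is open.

\begin{thebibliography}{99}\small
\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al, C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{av} D.~Aldous, U.~Vazirani. A Markovian extension of Valiant's learning model. FOCS, 1990.
\bibitem{aw} K.~Azoury, M.~Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 2001.
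\bibitem{ball} K.~Ball. Markov chains, Riesz transforms and Lipschitz maps. \emph{Geom.\ Funct.\ Anal.}, 1992.
\bibitem{bkmtw} P.~Bartlett, W.~Koolen, A.~Malek, E.~Takimoto, M.~Warmuth. Minimax fixed-design linear regression. COLT, 2015.
\bibitem{cqrz} F.~Chen, J.~Qian, A.~Rakhlin, N.~Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
\bibitem{cy} X.~Chen, Y.~Yu. Agnostic smoothed online regression with adversarial responses. arXiv:2609.32478, 2026.
\bibitem{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.
\bibitem{fw} J.~Forster, M.~Warmuth. Relative expected instantaneous loss bounds. \emph{J.\ Comput.\ Syst.\ Sci.}, 2002.
\bibitem{gghs} P.~Gaillard, S.~Gerchinovitz, M.~Huard, G.~Stoltz. Uniform regret bounds over $\R^d$ for the sequential linear regression problem with the square loss. ALT, 2019.
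\bibitem{gl} R.~Gill, B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem{jrt} A.~Juditsky, P.~Rigollet, A.~Tsybakov. Learning by mirror averaging. \emph{Ann.\ Statist.}, 2008.
\bibitem{kw} J.~Kiefer, J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad.\ J.\ Math.}, 1960.
\bibitem{npss} A.~Naor, Y.~Peres, O.~Schramm, S.~Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math.\ J.}, 2006.
\bibitem{omp} R.~Ouhamma, O.-A.~Maillard, V.~Perchet. Stochastic online linear regression: the forward algorithm to replace ridge. NeurIPS, 2021. arXiv:2111.01602.
\bibitem{qrz} J.~Qian, A.~Rakhlin, N.~Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.
\bibitem{smtjr} M.~Simchowitz, H.~Mania, S.~Tu, M.~Jordan, B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. COLT, 2018.
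\bibitem{vovk} V.~Vovk. Competitive on-line statistics. \emph{Int.\ Statist.\ Rev.}, 2001.
\bibitem{zzhg} H.~Zhao, D.~Zhou, J.~He, Q.~Gu. Optimal online generalized linear regression with stochastic noise and its application to heteroscedastic bandits. arXiv:2202.13603, 2022.
\end{thebibliography}

\appendix

\section{Deterministic leverage inequalities}\label{ap:lev}

Consider finitely many rows $x_\nu=(u_\nu,z_\nu)\in\R^{i-1}\times\R$. For a set $I$ of rows and $\nu\in I$, let
\[
h(\nu,I)=x_\nu^\top\Big(\sum_{\nu'\in I}x_{\nu'}x_{\nu'}^\top\Big)^\dagger x_\nu .
\]
This is the $\nu$-th diagonal entry of the orthogonal projection of $\R^I$ onto the column space. It is also the maximum of $a_\nu^2/\|a\|^2$ over vectors $a$ in that space.

Let $g(\nu,I)$ be the same quantity for the rows $u_\nu$, with $g=0$ if $i=1$. In the least squares fit of $z$ on $u$ over $I$, let $\rho(I)$ be the residual sum of squares and $\zeta(\nu,I)$ the residual at $\nu$. We use three elementary facts.
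\begin{itemize}
\item[(F1)] $h(\nu,I)=g(\nu,I)+\zeta(\nu,I)^2/\rho(I)$, by Gram--Schmidt.
\item[(F2)] $h$ and $g$ do not increase when $I$ grows, by the variational formula.
\item[(F3)] If subsets $I_j\subset I$ cover each row at most $n$ times, then $\sum_j\rho(I_j)\le n\rho(I)$. Indeed, the fit over $I$ is a candidate on each $I_j$.
\end{itemize}

\begin{lemma}[Two scales]\label{lem:two}
If $\nu\in I\subset I'$, then $\sqrt{h(\nu,I')}\le\sqrt{g(\nu,I)}+\sqrt{\rho(I)/\rho(I')}$.
\end{lemma}

\begin{proof}
If $\rho(I')=0$, use (F1) and (F2). Otherwise take a unit vector $a$ in the column space over $I'$, and let $c$ be its coefficient on the column $z$. Then $c^2\rho(I')\le1$. The restriction of $a$ to $I$ is its projection on the $u$-columns plus $c$ times the residual vector over $I$. The projection has norm at most $1$. Hence $|a_\nu|\le\sqrt{g(\nu,I)}+|c|\sqrt{\rho(I)}$.
\end{proof}

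\begin{lemma}[Many scales]\label{lem:many}
Let $\nu\in I_0\subset\dots\subset I_J$. Put $g_j=g(\nu,I_j)$, $g_{-1}=1$ and $\rho_j=\rho(I_j)$. For $0<\gamma<1$,
\[
h(\nu,I_J)\le g_J+C_\gamma\max_{0\le j\le J}\Big(g_{j-1}\frac{\rho_j}{\rho_J}\Big)^\gamma .
\]
\end{lemma}

\begin{proof}
We may assume $\rho_J>0$. Put $\zeta_j=\zeta(\nu,I_j)$ and $\zeta_{-1}=0$. We first show that
\begin{equation}\label{eq:inc}
|\zeta_j-\zeta_l|\le\sqrt{g_l\rho_j}\qquad(-1\le l<j).
\end{equation}
This is clear for $l=-1$. For $l\ge0$, restrict the residual vector over $I_j$ to $I_l$. It equals the residual vector over $I_l$ plus a vector $a$ in the span of the $u$-columns. These two parts are orthogonal, so $\|a\|^2\le\rho_j$. Therefore $|\zeta_j-\zeta_l|=|a_\nu|\le\sqrt{g_l\rho_j}$.

Let $m=\max_jg_{j-1}\rho_j/\rho_J$ and $j_0=-1$. While $j_k<J$, let $j_{k+1}$ be the first $j>j_k$ with $g_j\le g_{j_k}/4$, or $J$ if there is none. For these $k$ we have $g_{j_k}\le4^{-k}$ and $g_{j_k}\le4g_{j_{k+1}-1}$. By \eqref{eq:inc},
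\[
\frac{|\zeta_J|}{\sqrt{\rho_J}}\le\sum_{k\ge0}\min(2\sqrt m,2^{-k})\le(2\sqrt m)^\gamma\sum_{k\ge0}2^{-k(1-\gamma)} .
\]
We conclude with (F1).
\end{proof}

\section{Records of reversible chains}\label{ap:rec}

Let $(Z_t)_{t\ge0}$ be a stationary reversible chain with marginal law $\mu$ and transition operator $P$. Fix $n\ge1$ and cut the path into \emph{segments} $\omega_b=(Z_{(b-1)n},\dots,Z_{bn})$, $b\ge1$. A function of a segment is \emph{symmetric} if it does not change when the segment is reversed. For a real symmetric function $\Psi$, define the \emph{rank}
\[
r_b=\#\{1\le b'\le b:\Psi(\omega_{b'})\ge\Psi(\omega_b)\}.
\]

\begin{lemma}[Record inequality]\label{lem:rec}
Let $m,M,p\ge1$ be integers and let $N=\#\{b\le M:r_b\le m\}$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, $N\le12\sqrt{mM}\log(2/\delta)$.
\item[(b)] For $\alpha>1/2$ and any nonnegative function $L$ of a segment, symmetric or not,
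\[
\Big\|\sum_{b\le M}L(\omega_b)\,r_b^{-\alpha}\Big\|_p\le C_{\alpha,p}\sqrt M\,\|L(\omega_1)\|_{16p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\underline{First step:} an operator bound. On $L^2(\mu)$ define
\[
K_kf(z)=\E[\mathbf 1\{r_k\le m\}f(Z_{kn})\mid Z_0=z],\qquad K=\sum_{k=1}^MK_k .
\]
By reversibility and the symmetry of $\Psi$, the adjoint $K_l^*$ is given by the same formula with a different event: at most $m$ of $\omega_1,\dots,\omega_l$ have value at least $\Psi(\omega_1)$. By the Markov property, for $f\ge0$,
\[
KK^*f(z)\le\sum_{s=2}^{2M}\E[\chi_s\,f(Z_{sn})\mid Z_0=z].
\]
Here $\chi_s$ counts the cuts $1\le k<s$ with two properties:
\begin{itemize}
\item at most $m$ of $\omega_1,\dots,\omega_k$ have value at least $\Psi(\omega_k)$;
\item at most $m$ of $\omega_{k+1},\dots,\omega_s$ have value at least $\Psi(\omega_{k+1})$.
\end{itemize}
At such a cut, take whichever of $\omega_k,\omega_{k+1}$ has the larger value. At most $2m$ of the $s$ segments have at least that value. There are at most $2m$ segments with this property, and each is adjacent to at most two cuts. Thus $\chi_s\le4m$, and $0\le KK^*f\le4m\sum_{s=2}^{2M}P^{sn}f$. Since $P$ is a contraction and $KK^*$ preserves positivity,
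\begin{equation}\label{eq:op}
\|K\|\le\sqrt{8mM}.
\end{equation}

\underline{Second step:} moments. Suppose $b_1<\dots<b_p$ all have rank at most $m$, and put $b_0=0$. Then each $\omega_{b_j}$ still has rank at most $m$ among the segments $b_{j-1}+1,\dots,b_j$. The Markov property gives
\begin{equation}\label{eq:mom}
\E\binom Np\le\langle1,K^p1\rangle\le(8mM)^{p/2}.
\end{equation}
With $a=1/(2\sqrt{8mM})$ we get $\E(1+a)^N\le2$. Markov's inequality and $\log(1+a)\ge a/2$ give (a). Also $N^p\le p^p(1+\binom Np)$, so $\|N\|_p\le2p\sqrt{8mM}$.

\underline{Third step:} rare segments. Let $E$ be a set of segments with $q=\PP(\omega_1\in E)>0$, and let $N_E=\#\{b\le M:r_b\le m,\ \omega_b\in E\}$. We claim that
\begin{equation}\label{eq:rare}
\E N_E\le8\sqrt{mM}\,q^{1/4}.
\end{equation}
Put $k=\lceil q^{-1/2}\rceil$. If $k>M$, then $\E N_E\le Mq\le\sqrt q$ and we are done. Otherwise we split the indices counted by $N_E$ into two kinds.

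An index $b$ is of the first kind if one of $\omega_{b+1},\dots,\omega_{b+k}$ lies in $E$. Let $f(z)$ be the probability, given $Z_0=z$, that one of $\omega_1,\dots,\omega_k$ lies in $E$. Then $\int f^2d\mu\le kq\le2\sqrt q$. By \eqref{eq:op}, the expected number of indices of the first kind is at most $\langle1,Kf\rangle\le4\sqrt{mM}q^{1/4}$.

The other indices are more than $k$ apart. So they lie in distinct groups when the segments are grouped $k$ at a time. A group is a segment of length $kn$, and the maximum of $\Psi$ over the group is a symmetric function of it. A group containing an index of rank at most $m$ has itself rank at most $m$. By \eqref{eq:mom} with $p=1$, the expected number of these groups is at most $\sqrt{8m\lceil M/k\rceil}\le4\sqrt{mM}q^{1/4}$. This proves \eqref{eq:rare}.

\underline{Proof aggregation:} By Cauchy--Schwarz, $\E N_E^p\le(\E N_E\cdot\E N^{2p-1})^{1/2}$. Hence $\|N_E\|_p\le C_p\sqrt{mM}\,q^{1/(8p)}$. Apply this with $m=2^j$ and $E=\{L>v\}$. Minkowski's inequality gives
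\[
\Big\|\sum_{b\le M}L(\omega_b)r_b^{-\alpha}\Big\|_p\le C_p\sqrt M\sum_{j\ge0}2^{-(j-1)\alpha+j/2}\int_0^\infty\PP(L(\omega_1)>v)^{1/(8p)}\,dv .
\]
The series converges because $\alpha>1/2$. By Markov's inequality, the integral is at most $2\|L(\omega_1)\|_{16p}$.
\end{proof}

\section{The potential of reversible features (Proof of Theorem~\ref{thm:up})}\label{ap:up}

We prove a matrix version, which we also need for bandits.

\begin{theorem}\label{thm:matrix}
In the setting of Appendix~\ref{ap:rec}, let $A_t=A(\omega_t)$, where $A$ is a symmetric function of the segment with values in the positive semidefinite $d\times d$ matrices. Then the three bounds of Theorem~\ref{thm:up} hold for
\[
\bar H_T=\sum_{t\le T}\tr\big((A_1+\dots+A_t)^\dagger A_t\big),
\]
with constants independent of the segment length $n$.
\end{theorem}

To deduce Theorem~\ref{thm:up}, take $n=1$ and $A_t=x_tx_t^\top+x_{t+1}x_{t+1}^\top$. Then $G_{t+1}\preceq A_1+\dots+A_t\preceq2G_{t+1}$, so $H_T\le1+2\bar H_T$.

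\begin{proof}
Attach to each time $t$ the $d$ rows of $A_t^{1/2}$, and identify a set of times with its set of rows. Then $\bar H_T$ is the sum of the leverages of all rows, where a row of time $t$ is evaluated in $[1,t]$.

\underline{First step:} a deterministic recursion. Fix exponents $1=\alpha_d>\dots>\alpha_0>1/2$. Let $h^{(i)}$ denote the leverage computed from the first $i$ coordinates. For an interval $I$ put
\[
\Phi_i(I)=\sum_{t\in I}\ \sum_{\nu\text{ row of }t}h^{(i)}(\nu,I\cap[1,t])^{\alpha_i}.
\]
Thus $\Phi_0=0$ and $\Phi_d([1,T])=\bar H_T$.

Let $T=2^J$. Use the notation of Appendix~\ref{ap:lev} for the first $i$ coordinates. For $0\le j\le J$, split $[1,T]$ into consecutive blocks $I_{j,b}$ of length $2^j$. Let $r_{j,b}$ be the rank of $\rho(I_{j,b})$ among $\rho(I_{j,1}),\dots,\rho(I_{j,b})$.

Take a row $\nu$ of time $t$. Let $I_j=I_{j,b}\cap[1,t]$, where $I_{j,b}$ is the block of length $2^j$ containing $t$. There are $r_{j,b}-1$ earlier blocks whose value of $\rho$ is at least $\rho(I_{j,b})\ge\rho(I_j)$. These blocks and $I_j$ are disjoint subsets of $I_J=[1,t]$. So (F3) gives
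\begin{equation}\label{eq:rank}
\rho(I_j)/\rho(I_J)\le1/r_{j,b}.
\end{equation}
Apply Lemma~\ref{lem:many} with $\gamma=\alpha_{i-1}/\alpha_i$ and raise both sides to the power $\alpha_i\le1$. Bound the maximum by a sum, and sum over the rows. This yields
\begin{equation}\label{eq:recursion}
\Phi_i([1,T])\le\Phi_{i-1}([1,T])+C_d\sum_{j=0}^J\sum_{b\le T/2^j}L_{j,b}\,r_{j,b}^{-\alpha_{i-1}},
\end{equation}
where $L_{0,b}=d$ and $L_{j,b}=\Phi_{i-1}(I_{j-1,2b-1})+\Phi_{i-1}(I_{j-1,2b})$ for $j\ge1$.

Both $L_{j,b}$ and $\rho(I_{j,b})$ are functions of the $b$-th segment of length $n2^j$. Reversing that segment only permutes its rows, so $\rho(I_{j,b})$ is symmetric. Lemma~\ref{lem:rec} therefore applies to each inner sum.

\underline{Second step:} proof of (i). It suffices to treat integer $p$ and dyadic $T$. By \eqref{eq:recursion} and Lemma~\ref{lem:rec}(b),
\[
\|\Phi_i([1,T])\|_p\le\|\Phi_{i-1}([1,T])\|_p+C_{d,p}\sum_{j=0}^J\sqrt{T/2^j}\,\|L_{j,1}\|_{16p}.
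\]
We show by induction on $i$, for all $p$ and $J$ at once, that
\[
\|\Phi_i([1,T])\|_p\le C_{d,p}\sqrt T(J+1)^{i-1}.
\]
For $i=1$ only the term $j=0$ is nonzero. For $i\ge2$, stationarity and the induction hypothesis bound each of the $J+2$ terms by $C_{d,p}\sqrt T(J+1)^{i-2}$.

\underline{Third step:} proof of (ii). Fix $T=2^J$ and put $\ell=\log(eT/\delta)$. Inequality \eqref{eq:recursion} holds with any dyadic interval $I\subset[1,T]$ in place of $[1,T]$. Apply Lemma~\ref{lem:rec}(a) with a union bound over $i$, $I$, $j$ and dyadic $m\le T$. There are at most $2dT(J+1)^2$ choices. With probability at least $1-\delta2^{-J-1}$, all the corresponding ranks satisfy
\[
\sum_br_{j,b}^{-\alpha_{i-1}}\le C_d\,\ell\sqrt{|I|/2^j}.
\]
On this event, induction on $i$ gives $\Phi_i(I)\le C_d\sqrt{|I|}\,\ell^{2i-1}$ for all dyadic $I\subset[1,T]$. A union bound over $J$ and the monotonicity of $\bar H_T$ give (ii).

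\underline{Fourth step:} proof of (iii). Let $a_i(T)$ be the average of $\E h^{(i)}(\nu,[1,t])$ over the $dT$ rows of times $t\le T$. It is nonincreasing in $T$, by stationarity and (F2). Split $[1,MT']$ into $M$ blocks of length $T'$, with ranks $r_b$. Lemma~\ref{lem:two}, the argument for \eqref{eq:rank} and Minkowski's inequality give
\[
\sqrt{a_i(MT')}\le\sqrt{a_{i-1}(T')}+\Big(\frac1M\E\sum_{b\le M}\frac1{r_b}\Big)^{1/2}\le\sqrt{a_{i-1}(T')}+CM^{-1/4}.
\]
The last step is Lemma~\ref{lem:rec}(b) with $L=1$ and $\alpha=p=1$. Since $a_0=0$, we get $a_d(M^d)\le Cd^2M^{-1/2}$. Choose $M=\lfloor T^{1/d}\rfloor$ and use $\E\bar H_T=dT\,a_d(T)$.
\end{proof}

\section{The lower bound (Proof of Theorem~\ref{thm:low})}\label{ap:low}

In this appendix time runs over $0,\dots,T-1$, and $\tau$ is a large parameter.

\underline{First step:} the chain. We build, by induction on $i\le d$, a stationary reversible chain with bounded features $x^i\in\R^i$. A \emph{circle} means an interval $[0,D)$ with addition modulo $D$. All random increments below are independent and uniform on $[-1,1]$.

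For $i=1$, the state $w$ is a random walk on a circle, and $x^1=\exp(\tau^dw)$.

Suppose the $i$-th chain has state $z$. The next chain has state $(z,w,v)$, where $w$ lies on a new circle and $v$ on a product of $i$ new circles. One step consists of three moves:
\begin{enumerate}
\item add $\xi\,x^i(z)$ to $v$, for a random increment $\xi$;
\item move $z$ by its own kernel, and add a random increment to $w$;
\item add $\xi'x^i(z)$ to $v$, using the new value of $z$ and a new increment $\xi'$.
\end{enumerate}
Consider the product of the stationary law of $z$ and the uniform laws of $w$ and $v$. Each move is reversible for this law. The kernel has the form $QP'Q$ with $Q$ and $P'$ self-adjoint, so it is reversible too. Set
\[
x^{i+1}=\exp(\tau^{d-i}w)\,(1,v)\in\R^{i+1}.
\]
Choose the circles, one after the other, so long that with probability at least $1-1/\tau$ no coordinate wraps around before time $T$. We work on this event.

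\underline{Second step:} a witness for large leverage. Let $W^i_t$ be the sum of the first $t$ increments of the $i$-th walk $w$. We construct sequences $F_i(t)=\theta_i^\top x^i_t$, where $\theta_i$ depends on the initial state. Take $F_1(t)=\exp(\tau^dW^1_t)$ and
\[
F_{i+1}(t)=\exp(\tau^{d-i}W^{i+1}_t)\big(F_i(0)+\theta_i^\top(v_t-v_0)\big)=\exp(\tau^{d-i}W^{i+1}_t)\sum_{s=0}^tc_{s,t}F_i(s).
\]
The middle expression is a linear function of $x^{i+1}_t$ with coefficients independent of $t$. Each $c_{s,t}$ is one of $1$, $1+\xi_1$, $\xi'_s+\xi_{s+1}$ and $\xi'_t$. So it is almost surely nonzero and does not depend on $\tau$. Hence $F_d(t)$ is a sum, with coefficients that have the same two properties, of the terms
\[
\exp\Big(\sum_{i=1}^d\tau^{d+1-i}W^i_{s_i}\Big),\qquad0\le s_1\le\dots\le s_d=t .
\]
The walks have no ties, almost surely. As $\tau\to\infty$, these terms are ordered lexicographically by $(W^1_{s_1},\dots,W^d_{s_d})$, with ratios tending to infinity. Among all tuples with $s_d\le t$, the largest is
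\[
s_1^*=\argmax_{0\le s\le t}W^1_s,\qquad s_{i+1}^*=\argmax_{s_i^*\le s\le t}W^{i+1}_s .
\]
If $s_d^*=t$, then $F_d(t)^2/\sum_{s\le t}F_d(s)^2\to1$. This ratio is a lower bound on $h_t$. Writing $p_d(t)=\PP(s_d^*=t)$, we obtain
\begin{equation}\label{eq:strong}
\liminf_{\tau\to\infty}\PP(h_t\ge1-\varepsilon)\ge p_d(t)\qquad\text{for every }\varepsilon>0.
\end{equation}
In particular, $\Lambda_d^0(T)\ge\sum_{t<T}p_d(t)$.

\underline{Third step:} iterated arcsine laws. Let $\kappa_j=\binom{2j}j4^{-j}$. This sequence decreases, and $\kappa_j\ge1/(2\sqrt{j+1})$. By Sparre Andersen's theorem \cite[Ch.~XII.8]{feller}, a walk with $t$ symmetric continuous steps attains its maximum at time $t-j$ with probability $\kappa_j\kappa_{t-j}$. The walks are independent, so $p_1(t)=\kappa_t$ and
\[
p_{i+1}(t)=\sum_{j=0}^t\kappa_j\kappa_{t-j}\,p_i(j)\ge\kappa_t\sum_{j=0}^t\kappa_j\,p_i(j).
\]
Iterating gives
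\[
p_d(t)\ge\kappa_t\sum_{t\ge j_1\ge\dots\ge j_{d-1}\ge0}\ \prod_l\kappa_{j_l}^2\ge\frac{\kappa_t}{(d-1)!}\Big(\sum_{j\le t}\kappa_j^2\Big)^{d-1}\ge\frac{(\frac14\log(t+2))^{d-1}}{2(d-1)!\sqrt{t+1}} .
\]
Summing over $t<T$ proves the first claim.

The arcsine law is symmetric, so $\E(t-s_d^*)=2^{-d}t$. Markov's inequality gives $p_d(t)\ge1-2^{-d}t$. Summing proves the second claim. \qed

\section{Analysis of the forward algorithm (Proof of Proposition~\ref{prop:forward})}\label{ap:forward}

Rescale so that $\sigma=1$, and put $\ell=\log(2/\delta)$. Define
\[
f_t=x_t^\top\theta_*,\qquad S_t=\sum_{s\le t}\epsilon_sx_s,\qquad Q_t=S_t^\top G_t^\dagger S_t,\qquad n_t=x_t^\top G_t^\dagger S_{t-1}.
\]
Then $R_T=\bar R_T+Q_T$, and the prediction error is $\Delta_t=\hat y_t-f_t=n_t-h_tf_t$.

We have $Q_{t-1}\ge2v^\top S_{t-1}-v^\top G_{t-1}v$ for every $v$. Taking $v=G_t^\dagger S_{t-1}$ gives $Q_{t-1}\ge S_{t-1}^\top G_t^\dagger S_{t-1}+n_t^2$. Therefore
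\[
Q_t-Q_{t-1}\le-n_t^2+2n_t\epsilon_t+h_t\epsilon_t^2 .
\]
For a $1$-sub-Gaussian $\epsilon$ and $0\le b<1$,
\[
\E e^{a\epsilon+b\epsilon^2/2}\le(1-b)^{-1/2}e^{a^2/(2(1-b))}.
\]
This follows by writing $e^{b\epsilon^2/2}$ as the mean of $e^{\sqrt b\,\xi\epsilon}$ over a standard Gaussian $\xi$. With $a=n_t/4$ and $b=h_t/4$, the right side is at most $\exp(h_t/6+n_t^2/24)$. So $\exp(Q_T/8+\sum_tn_t^2/12-H_T/6)$ is a supermartingale. The same holds for $\exp(-\sum_t\epsilon_t\Delta_t-\sum_t\Delta_t^2/2)$.

By Ville's inequality, with probability at least $1-\delta$, for all $T$,
\[
Q_T\le\tfrac43H_T+8\ell,\qquad\sum_{t\le T}n_t^2\le2H_T+12\ell,\qquad\bar R_T=\sum_{t\le T}(\Delta_t^2-2\epsilon_t\Delta_t)\le2\sum_{t\le T}\Delta_t^2+2\ell .
\]
The claim follows from $\Delta_t^2\le2n_t^2+2B^2h_t$. \qed

\section{The minimax regret (Proof of Theorem~\ref{thm:minimax})}\label{ap:minimax}

Write $f_t=x_t^\top\theta_*$, so that $\E\bar R_T=\sum_t\E(\hat y_t-f_t)^2$. Let $u_t$ be the first $d-1$ coordinates of $x_t$, and let $g_t$ be the leverage of $u_t$ among $u_1,\dots,u_t$.

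\subsection{Upper bound}

Condition on the features and put $D^2=B^2+\sigma^2$.

\underline{First step:} a good switching time. Fit $f_1,\dots,f_t$ on $u_1,\dots,u_t$ by least squares. Let $\rho_t$ be the residual sum of squares and $\zeta_t$ the last residual. Then $\rho_0=0$, $\rho_t\ge\rho_{t-1}+\zeta_t^2$ and $\rho_T\le TB^2$. Let $\tau$ be the last $t\le T$ with $\rho_t\le B^2$. Clipping only reduces the errors, so we bound them before clipping.

The first copy predicts $\sum_{s<t}a_sy_s$, where $a$ is the last column of the projection onto the $u$-columns over $[1,t]$. We have $a_t=\|a\|^2=g_t$ and $\sum_{s\le t}a_sf_s=f_t-\zeta_t$. Its mean squared error is therefore at most
\[
(\zeta_t+g_tf_t)^2+\sigma^2g_t\le2\zeta_t^2+2D^2g_t .
\]
For the second copy the residual vanishes, and the same computation gives $D^2h_t$.

For $t>\tau$ we have $\rho_t>0$, so the last coordinate of $\theta_*$ is nonzero. Then $x$ and $(u,f)$ have the same column space, and (F1) gives $h_t=g_t+\zeta_t^2/\rho_t$. If $\tau<T$, then
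\[
\sum_{t>\tau}\zeta_t^2/\rho_t\le1+\log(\rho_T/\rho_{\tau+1})\le1+\log T .
\]
Also $\sum_{t\le\tau}\zeta_t^2\le B^2$. Altogether,
\[
\sum_t\E(m_{t,\tau}-f_t)^2\le2D^2\sum_tg_t+D^2(3+\log T).
\]

\underline{Second step:} aggregation. This argument is standard \cite{jrt}. Put $\Delta_j=m_{t,j}-\hat y_t$. Given the past, the mean of $\exp(\eta(\hat y_t-y_t)^2-\eta(m_{t,j}-y_t)^2)$ is at most $e^{v_j}$, where
\[
v_j=-2\eta\Delta_j(\hat y_t-f_t)-\eta(1-2\eta\sigma^2)\Delta_j^2,\qquad|v_j|\le6\eta B|\Delta_j|\le1 .
\]
Using $e^v\le1+v+v^2$ and $\sum_jp_{t,j}\Delta_j=0$, we find
\[
\sum_jp_{t,j}e^{v_j}\le1-\eta(1-2\eta\sigma^2-36\eta B^2)\sum_jp_{t,j}\Delta_j^2\le1 .
\]
So $\sum_j\exp\big(\eta\sum_{s\le t}[(\hat y_s-y_s)^2-(m_{s,j}-y_s)^2]\big)$ is a supermartingale started at $T+1$. By Jensen's inequality, the expected loss of the algorithm exceeds that of expert $\tau$ by at most $36D^2\log(T+1)$.

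Constant features show that $\Lambda_{d-1}^k(T)\ge\sum_{t\le T}1/t\ge\max(1,\log(T+1))$. Averaging over the features gives the bound, with constant $2+3+1+36=42$.

\subsection{Lower bound}\label{ap:lift}

Take any features $u_t\in\R^{d-1}$ with memory $k$, and put $G^u_t=\sum_{s\le t}u_su_s^\top$. Let the $f_t$ be i.i.d., independent of $u$, with density $B^{-1}\cos^2(\pi f/(2B))$ on $[-B,B]$. This density has Fisher information $\pi^2/B^2$ for location. For $\vartheta\in\R^{d-1}$ set
\begin{equation}\label{eq:lift}
x_t=(u_t,z_t),\qquad z_t=f_t-\vartheta^\top u_t,\qquad\theta_*=(\vartheta,1),\qquad\epsilon_t\sim\mathcal N(0,\sigma^2).
\end{equation}
Then $x_t^\top\theta_*=f_t$. These features have memory $k$, because $U_t$ can be split into two independent uniform variables, one of which generates $f_t$.

Condition on $u$. Since $z_t$ is observed, predicting $f_t$ amounts to estimating $\vartheta^\top u_t$. The data are the independent variables $z_s$ for $s\le t$, and $y_s-z_s=\vartheta^\top u_s+\epsilon_s$ for $s<t$. Their Fisher information about $\vartheta$ is at most $\mathcal IG_t^u$, where $\mathcal I=\pi^2/B^2+1/\sigma^2$.

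We use the van Trees inequality \cite{gl}. Under the prior $\mathcal N(0,\lambda^{-1}I)$, with a continuously differentiable likelihood whose Fisher information is at most $F$, every estimator of $\vartheta^\top u$ has mean squared error at least $u^\top(F+\lambda I)^{-1}u$. The Bayes regret is thus at least
\[
\E\sum_tu_t^\top(\mathcal IG_t^u+\lambda I)^{-1}u_t .
\]
As $\lambda\downarrow0$, this increases to $\E\sum_tg_t/\mathcal I$. Take the supremum over $u$. \qed

\section{The characterization (Proof of Theorem~\ref{thm:char})}\label{ap:char}

Theorem~\ref{thm:minimax} shows that (b) implies (c), and that (c) implies $\Lambda_1^k(T)=o(T)$. Replacing a scalar feature $x_t$ by $e^{\tau x_t}$ makes $h_t\to1$ at each of its records as $\tau\to\infty$. So $\Rec^k\le\Lambda_1^k$, and (c) implies (a). It remains to derive (b) from (a).

\underline{First step:} dimension one. Let $r_t=\#\{s\le t:x_s^2\ge x_t^2\}$, so that $h_t\le1/r_t$. Keep each value $x_t^2$ independently with probability $1/m$, and replace it by $-1$ otherwise. The result is a scalar feature with memory $k$. A time with $r_t\le m$ is one of its records with probability at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{em}$. Hence
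\[
\Lambda_1^k(T)\le T/m+em\Rec^k(T)\qquad\text{for every }m\ge2,
\]
and $\Lambda_1^k(T)=o(T)$.

\underline{Second step:} induction on $d$. Fix $n$. For $t\ge n$ let $I_t=[t-n+1,t]$ and $\psi_t=\rho(I_t)$, in the notation of Appendix~\ref{ap:lev}. By (F3), $\sum_{s=n}^t\psi_s\le n\rho([1,t])$. Lemma~\ref{lem:two} gives
\[
h_t\le2g(t,I_t)+2n\frac{\psi_t}{\sum_{s=n}^t\psi_s}.
\]
The last ratio is a leverage of the scalar features $(\sqrt{\psi_{t+n-1}})_{t\ge1}$, which have memory at most $k+n$.

For the first term, cut time into consecutive blocks of length $n$. The window $I_t$ contains the part of the block of $t$ that ends at $t$. By (F2) and shift-closedness, the expected sum of $g(t,I_t)$ over a block is at most $\Lambda_{d-1}^k(n)$. Therefore
\[
\Lambda_d^k(T)\le n+2\lceil T/n\rceil\Lambda_{d-1}^k(n)+2n\Lambda_1^{k+n}(T).
\]
Divide by $T$, let $T\to\infty$, and then let $n\to\infty$. \qed

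\section{Linear bandits (Proof of Theorem~\ref{thm:bandit})}\label{ap:bandit}

\subsection{Upper bound}

\underline{First step:} one epoch. Consider an epoch that starts at $s$. Its actions satisfy $xx^\top\preceq2d\Gamma_s$, so we may work in the range of $\Gamma_s$. The regularizer $V_0=\Gamma_s/T$ satisfies $\theta_*^\top V_0\theta_*\le B^2$. Throughout the epoch, $\log(\det V/\det V_0)\le d\ell$.

We use Theorem~2 and Lemma~11 of \cite{aps}. The first says that with probability at least $1-T^{-2}$, throughout the epoch,
\[
\|V^\dagger b-\theta_*\|_V\le B+\sigma\sqrt{2\log T^2+\log(\det V/\det V_0)}\le\beta .
\]
The second says that $\sum_t\min(1,x_t^\top V^\dagger x_t)\le2d\ell$ over the epoch. By optimism, round $t$ costs at most $\min(2B,2\beta\sqrt{x_t^\top V^\dagger x_t})$. So an epoch of length $n$ costs at most $2\beta\sqrt{2d\ell n}$. There are at most $T$ epochs, so failures of the confidence bound add at most $2B$ to the expected regret.

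\underline{Second step:} counting long epochs. Fix $n\le T$ and put $A_j=\sum_{t=1+(j-1)n}^{1+jn}D_t$. This is a symmetric function of a segment. For a vector $v$ let $\gamma_j=v^\top\Gamma_{1+jn}v$. Since $A_1+\dots+A_j\preceq2\Gamma_{1+jn}$,
\begin{equation}\label{eq:epoch}
\tr\big((A_1+\dots+A_j)^\dagger A_j\big)\ge\frac{v^\top A_jv}{v^\top(A_1+\dots+A_j)v}\ge\frac{\gamma_j-\gamma_{j-1}}{2\gamma_j}.
\end{equation}
Let $s<s'$ be the starts of two consecutive epochs, with $s'-s\ge n$. By the restart rule, some $v$ has $v^\top\Gamma_{s'}v>2v^\top\Gamma_sv$. Let $j_0\le j\le j_1$ be the indices for which $(1+(j-1)n,1+jn]$ meets $(s,s']$. Over these indices, the right sides of \eqref{eq:epoch} sum to at least
\[
\frac{\gamma_{j_1}-\gamma_{j_0-1}}{2\gamma_{j_1}}\ge\frac14 .
\]
Each $j$ is used by at most two such epochs. Allowing for the last epoch, at most $1+8\bar H_{\lceil T/n\rceil}$ epochs have length at least $n$. By Theorem~\ref{thm:matrix}, their expected number is at most $C_d\sqrt{T/n}\log^{d-1}(eT)$.

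\underline{Proof aggregation:} Sum over dyadic $n$. The expected sum of the square roots of the epoch lengths is at most $C_d\sqrt T\log^d(eT)$. Multiply by $2\beta\sqrt{2d\ell}\le C_d(B+\sigma)\log(eT)$.

\subsection{Lower bounds}

Use the construction \eqref{eq:lift} with $\mathcal X_t=\{x_t,-x_t\}$, and reveal $x_t$ to the learner. Up to a known sign, either action gives the observation of Appendix~\ref{ap:lift}. Choosing the wrong action costs $2|f_t|$.

Condition on $u$ and fix a round with $g_t\ge1-\varepsilon$. Put $\Delta=\frac B{2g_t}(G_t^u)^\dagger u_t$. Then
\[
\Delta^\top u_t=\frac B2,\qquad\sum_{s<t}(\Delta^\top u_s)^2=\frac{B^2(1-g_t)}{4g_t}.
\]
Compare the parameters $\vartheta$ and $\vartheta-\Delta$. In a location family with Fisher information $F$, a shift by $a$ has squared Hellinger distance at most $Fa^2/4$. So the laws of the data before round $t$ have squared total variation distance at most $\mathcal IB^2(1-g_t)/(16g_t)$. Fix $\varepsilon$, depending only on $B/\sigma$, so that this is at most $1/4$.

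Under either parameter, $z_t$ is independent of those data. Consider the interval of values of $z_t$ where $z_t+\vartheta^\top u_t\in[B/8,3B/8]$. On it, both densities of $z_t$ are at least $1/(2B)$. The two values of $f_t$ have opposite signs and absolute values at least $B/8$. Hence the two expected regrets at round $t$ sum to at least
\[
\frac B4\cdot\frac12\cdot\frac B4\cdot\frac1{2B}=\frac B{64}.
\]

Average over $\vartheta\sim\mathcal N(0,\lambda^{-1}I)$ and let $\lambda\downarrow0$. The shift by $\Delta$ changes this prior by a vanishing amount in total variation. By Fatou's lemma, the worst-case expected regret is at least
\[
\frac B{128}\sum_{t\le T}\PP(g_t\ge1-\varepsilon).
\]
For the reversible bound, take $u$ from Appendix~\ref{ap:low} in dimension $d-1$ and use \eqref{eq:strong}. For the linear bound, take the cyclic example of Section~\ref{sec:lim}, padded with zeros, and let $M,D\to\infty$. \qed

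\end{document}
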